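\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sW}{\mathsf W}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Learning a spin glass from its quenches:\\ a learning curve faster than any power law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student sees only the final states of independent relaxations of a fully connected spin glass with $N$ spins and random $\pm1$ couplings. We prove that an on-line algorithm reaches overlap $\rho\ge1-\varepsilon$ with the couplings from $O(N\log^3(1/\varepsilon))$ states, provided these are close enough to being metastable. Within a broad class of dynamics, the constants do not depend on the relaxation rule, on its duration, or on the energy and entropy of the states it produces. The learning curve $1-\rho\le C\exp(-c\alpha^{1/3})$ for $\alpha N$ examples improves on the power laws that Kuva, Kinouchi and Caticha obtained from approximations and simulations. The result covers zero temperature dynamics that update a small random fraction of the spins at each step, with the thermodynamic limit taken first.
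\end{abstract}

\section{Introduction}

An inverse problem asks for the microscopic law behind some observed behavior. In a glassy system the observations are seldom equilibrium samples. They are the states in which a relaxation has become trapped, and their distribution depends on the dynamics in a way that is usually unknown.

Kanter and Gotesdyner \cite{KG} argued that the metastable states determine the Hamiltonian for a large class of spin systems. Kuva, Kinouchi and Caticha \cite{KKC} asked how many states are needed. They concluded that $O(N)$ zero temperature quenches suffice for a fully connected spin glass, with an error that decays as a power of the number of examples per spin. Their calculation replaces the quenched states by independent patterns with a prescribed field distribution. For the spin glass itself they rely on simulations, and these show that the neglected correlations matter: the Hebb rule learns perfectly in the approximation but stalls on the real data.

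Rigorous results obtained since then use thermal noise. They treat Gibbs samples \cite{GM,CK}, trajectories of a thermal Markov chain \cite{GM,GMM}, or distributions that nearly satisfy detailed balance \cite{JLMV}. Their bounds deteriorate as the temperature goes to zero. We know of no earlier guarantee for the final states of a zero temperature dynamics.

In this paper we prove such a guarantee, keeping all correlations. The number of examples is linear in $N$ and uniform in the relaxation time, and the error decays faster than any power. There is one restriction. We let $N\to\infty$ before the number of update steps grows, so a small fraction of the spins in each example may still be unstable. We do not treat one-spin-at-a-time updates run to an exact fixed point.

\section{On-line learning from a relaxing spin glass}

The teacher is a symmetric matrix $B$ with zero diagonal and independent uniform entries $B_{ij}=\pm1$, $i<j$. Put $W=B/\sqrt N$. Our main example of a relaxation starts from uniform random spins $S(0)=s$ and follows
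\begin{equation}\label{dyn}
S_i(t+1)=\begin{cases}\sgn (WS(t))_i&\text{with probability }\tau,\\ S_i(t)&\text{otherwise,}\end{cases}
\end{equation}
independently over sites and times. A spin in zero field is left unchanged. Only the last state is shown to the student.

The proof applies to a much wider class. A run may use the signs $s_i$ and i.i.d.\ marks $\theta_i$ with values in a finite set, such as the update times in (\ref{dyn}). An \emph{expression} $p(W,\theta)$ is a vector built from vectors of the form $(\varphi(\theta_i))_i$ by finitely many linear combinations, entrywise products (written $\circ$) and multiplications by $W$, in a way that does not depend on $N$. A \emph{polynomial vector} is
\[
x=s\circ p(W^s,\theta),\qquad W^s_{ij}=s_iW_{ij}s_j .
\]
Thus $s$ is a polynomial vector, and the class is closed under multiplication by $W$ and under odd entrywise polynomials. A source of examples $S=S(B,s,\theta)\in\{\pm1\}^N$ is \emph{local} if for every $\eta>0$ there is a polynomial vector $x$ with
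\begin{equation}\label{local}
\limsup_{N\to\infty}N^{-1}\E_B\E|S-x|^2\le\eta^2 .
\end{equation}
Here $\E$ averages over one run at fixed $B$, and $|\cdot|$ is the Euclidean norm. Any fixed number of steps in which each site applies an odd Lipschitz function to its past values and fields preserves this approximation property (Section~\ref{sec:stat}).

The student belongs to the convex set
\[
\cD=\{J=J^T:\ J_{ii}=0,\ |J_{ij}|\le N^{-1/2},\ \|J\|\le3\},
\]
where $\|J\|$ is the operator norm. The teacher and student stabilities of an example are $b_i=S_i(WS)_i$ and $h_i=S_i(JS)_i$. Writing $a_-=\max(-a,0)$, we measure the distance from metastability by the \emph{residual}
\[
\ell=\lim_{N\to\infty}\frac1N\sum_i\E_B\E\,(b_i)_-^2 .
\]
This limit exists for every local source.

Learning proceeds in stages. Each example comes from an independent run and is used once. Each stage returns the matrix $\hat B$ of signs of $\bar J$, the average of the students used during that stage. The constants $\kappa,\varepsilon_0,C_0$ below are absolute.

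\medskip\noindent{\bf Initial stage.} Start from $J=0$. For each of $\lceil\kappa^{-4}N\rceil$ examples apply
\begin{equation}\label{first}
J_{ij}\leftarrow J_{ij}+\frac{F_i+F_j}{2N}S_iS_j,\qquad F_i=\kappa^2\big((h_i)_-+\kappa\big),
\end{equation}
and project orthogonally onto $\cD$. This is the AdaTron modulation \cite{AB} with a small Hebb term.

\medskip\noindent{\bf Refinement stages.} Stage $k=0,1,\dots$ has parameter $\varepsilon_k=2^{-k}\varepsilon_0$ and receives $\hat B$ from the preceding stage. Write $m=\sqrt NJ$. Let $K(m'\|m)$ be $N^{-2}$ times the sum over $i\ne j$ of the relative entropies between $\pm1$ variables with means $m'_{ij}$ and $m_{ij}$. To project $m$ now means to minimize $K(\cdot\|m)$ over
\begin{equation}\label{set}
\Big\{m':\ m'/\sqrt N\in\cD,\ \sum_{i\ne j}(1-\hat B_{ij}m'_{ij})\le2\varepsilon_kN^2\Big\}.
\end{equation}
The algorithm stops if this set is empty. Start from the projection of $(1-2\varepsilon_k)\hat B$. For each of $\lceil C_0N\log^2(1/\varepsilon_k)\rceil$ examples apply
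\begin{equation}\label{second}
m_{ij}\leftarrow\frac{m_{ij}+\tanh r_{ij}}{1+m_{ij}\tanh r_{ij}},\qquad
r_{ij}=\frac{F_i+F_j}{\sqrt N}S_iS_j,\qquad
F_i=\frac{\min\{(h_i)_-,N^{1/4}\}}{8(\varepsilon_k+v_i)},
\end{equation}
where $v_i=N^{-1}\sum_{j\ne i}(1-m_{ij}^2)$, and project. This is an exponentiated gradient rule \cite{KW}, related to on-line Bayesian learning of binary weights \cite{SW}. Each projection is a convex program of polynomial size, which we take to be solved exactly.

\medskip
Performance is measured by the overlap of \cite{KKC}, which for the output is
\[
\rho=\frac1{N(N-1)}\sum_{i\ne j}\hat B_{ij}B_{ij}.
\]

\section{Results}

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$, and let the examples come from any local source with
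\[
\ell\le c\,\varepsilon^2/\log(1/\varepsilon).
\]
Run the initial stage and the refinement stages with $\varepsilon_k>\varepsilon/3$. This uses at most $CN\log^3(1/\varepsilon)$ examples, and w.h.p.\ $1-\rho\le\varepsilon$.
\end{theorem}

\begin{theorem}\label{relax}
For $0<\tau\le1/2$ and every $t$, the state $S(t)$ of (\ref{dyn}) is a local source. Over any window of at least $\tau^{-2}$ consecutive times, its residual and its limiting fraction of unstable spins both have mean at most $C\tau^{1/4}$, with $C$ absolute.
\end{theorem}

Hence Theorem~\ref{main} applies to the zero temperature dynamics at all but a fraction $C\tau^{1/4}\varepsilon^{-2}\log(1/\varepsilon)$ of the stopping times in every such window, however late. This fraction vanishes as $\tau\to0$, while the number of examples stays the same.

With $\alpha N$ examples, Theorem~\ref{main} gives $1-\rho\le C\exp(-c\alpha^{1/3})$, down to a floor of order $\sqrt{\ell\log(1/\ell)}$. The order $N$ of the sample size is optimal, since an example has $N$ bits and the teacher has $N(N-1)/2$. Table~\ref{tab} compares this with \cite{KKC}. Our student uses the fact that the couplings are $\pm1$, which the rules studied there do not. It knows nothing about the dynamics beyond a bound on $\ell$.

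\begin{table}[htb]
\centering
\caption{Decay of $1-\rho$. The first four rows are from \cite{KKC}.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|l|}\hline
Rule&Examples&$1-\rho$&Method\\\hline\hline
Hebb&independent Palmer--Pond fields&$\alpha^{-1}$&analytical\\
Perceptron&independent Palmer--Pond fields&$\alpha^{-1/2}$&analytical\\
Hebb&spin glass&$\approx0.43$&simulation\\
Perceptron&spin glass&$\approx\alpha^{-0.63}$&simulation\\\hline
(\ref{first}), (\ref{second})&spin glass, local sources, $\ell\to0$&$\le Ce^{-c\alpha^{1/3}}$&Theorem~\ref{main}\\\hline
\end{tabular}
\end{table}

The proof rests on two facts. First, a student row that stabilizes the examples must be close to a row of some function of $W$, apart from a few directions that the examples do not explore. Second, neither those rows nor those directions can be sparse. Rounding to $\pm1$ therefore removes most of the remaining error.

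\section{Statistics of the examples}\label{sec:stat}

Let $\mu$ be the semicircle law on $[-2,2]$ and $\|g\|_2$ the norm in $L^2(\mu)$. Its orthonormal polynomials are $U_0=1$, $U_1=\lambda$, $U_{k+1}=\lambda U_k-U_{k-1}$. For a matrix, $\|M\|_2^2=N^{-1}\sum M_{ij}^2$ and $M_i$ is the $i$-th row. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The coordinate vectors are $e_i$.

We use two standard facts \cite{BK}. First, $\|W\|\to2$ in probability. Second, for every polynomial $q$, all $\eta,n>0$ and large $N$, with probability at least $1-N^{-n}$,
\begin{equation}\label{deloc}
\max_{i,j}\Big|q(W)_{ij}-\delta_{ij}\int q\,d\mu\Big|\le N^{-1/2+\eta}.
\end{equation}
In particular $|g(W)e_i|\to\|g\|_2$ uniformly in $i$, for continuous $g$.

For each source we need only countably many convergences in probability over $B$. By passing to subsequences, we may argue along a deterministic sequence of teachers for which they all hold. We call such a sequence \emph{typical}.

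\medskip\noindent{\bf The thermodynamic limit.} We use an operator form of state evolution; see \cite{JP} for the corresponding description by trees. Let $\theta$ be one mark and $\cV_0=L^2(\theta)$. Inductively, extend a linear map $A$ to $\cV_k$, using new independent variables, so that $(Ay)_{y\in\cV_k}$ is centered Gaussian with covariance $\langle y,y'\rangle$. Let $\cV_{k+1}$ consist of the square integrable functions of $\theta$ and $A\cV_k$. On the closure $\cV$ of the union, $A$ is an isometry. Its range $\cG$ is a Gaussian space independent of $\theta$, and $AA^*$ is the projection onto $\cG$. Put
\[
\sW=A+A^* .
\]
If $y$ is a function of $\theta,Ay_1,\dots,Ay_k$, then $A^*y$ lies in the span of the $y_l$. For a polynomial function $P$, Gaussian integration by parts gives $A^*y=\sum_l\E[\partial_lP]\,y_l$, the Onsager term.

To a polynomial vector $x$ with expression $p$ we attach $\sx=p(\sW,\theta)$. By the last formula, $\sx$ is a polynomial, with coefficients depending on $\theta$, in finitely many elements of $\cG$ that are themselves values of expressions. By induction on $k$, these $\sx$ are dense in $\cV$. The state evolution theorem for polynomial iterations (\cite[Theorem 4 and Section 4]{BLM}; see also \cite{WZF}) says that, for every expression,
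\begin{equation}\label{SE}
\frac1N\sum_ip(W,\theta)_i\longrightarrow\E\,p(\sW,\theta)
\end{equation}
in probability, with bounded moments. One obtains this form by writing each product with $W$ as an Onsager-corrected iterate plus its correction.

Gaussian laws are determined by their moments. So the joint empirical laws of the vectors $s\circ x$ converge to those of the $\sx$, together with their moments. By density, a Lipschitz function of these vectors can be approximated in mean square by expressions. For a local source the approximants in (\ref{local}) converge in $\cV$ to some $\sigma$ with $|\sigma|=1$, and $\ell=\E(\sigma\,\sW\sigma)_-^2$. Since $\E[\sigma G]\le\E|G|$ for $G\in\cG$, we have $\|A^*\sigma\|\le\sqrt{2/\pi}$.

If $\xi\perp\cG$, then $U_k(\sW)\xi=A^k\xi$, and these vectors are orthogonal. Thus
\begin{equation}\label{flat}
\text{the spectral measure of $\xi\perp\cG$ for $\sW$ is }\|\xi\|^2\mu .
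\end{equation}

\begin{proof}[Proof of Theorem~\ref{relax}]
The mark lists the update indicators $\chi_0,\chi_1,\dots$ up to the last time considered. Suppose that $S(t)$ is local, and that its limit $\sigma_t$ is a function of the $\chi_r$ and $A\sigma_r$ with $r<t$. Then $A^*\sigma_t$ takes finitely many values and $A\sigma_t$ is standard Gaussian, so the field $\phi_t=\sW\sigma_t$ has no atoms. The sign in (\ref{dyn}) can therefore be replaced by a Lipschitz function with arbitrarily small mean square error. This proves locality by induction.

Put $w=-2\sigma_t1\{\sigma_t\phi_t<0\}$, $u_t=\Prob(\sigma_t\phi_t<0)$, $n_t=\E(\sigma_t\phi_t)_-$ and $\ell_t=\E(\sigma_t\phi_t)_-^2$. Then $\sigma_{t+1}=\sigma_t+\chi_tw$. The variable $(\chi_t-\tau)w$ is orthogonal to $\cG$, to $w$ and to $\sigma_0,\dots,\sigma_t$. Hence
\[
\phi_{t+1}=\phi_t+\tau\sW w+\zeta,\qquad\|\sW w\|\le4\sqrt{u_t},
\]
where $\zeta$ is centered Gaussian, has variance $4\tau(1-\tau)u_t$, and is independent of $(\theta,\sigma_t,\phi_t,\sW w)$. With $\psi(v)=\sqrt{\tau+v^2}$ we obtain
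\begin{align*}
\E\sigma_{t+1}\phi_{t+1}-\E\sigma_t\phi_t&=4\tau n_t+\tau^2\langle w,\sW w\rangle\ge4\tau n_t-8\tau^2,\\
\E\psi(\phi_{t+1})-\E\psi(\phi_t)&\ge c\sqrt\tau\,u_t\,\Prob(|\phi_t|\le\sqrt\tau)-4\tau,\\
\ell_{t+1}&\le\big(\sqrt{(1-\tau)\ell_t}+4\tau\sqrt{u_t}\big)^2+4\tau u_t\le(1-\tau/2)\ell_t+52\tau u_t .
\end{align*}
The second line holds because $\psi$ is convex and $1$-Lipschitz, with $\psi''\ge c/\sqrt\tau$ on $|v|\le3\sqrt\tau$. The third uses $\E(a+\zeta)_-^2\le a_-^2+\E\zeta^2$.

Average over the window, and denote the average by a bar. The telescoping quantities are bounded, so the first two lines give $\bar n\le3\tau$ and $\overline{u\,\Prob(|\phi|\le\sqrt\tau)}\le C\sqrt\tau$. Since $u_t\le\Prob(|\phi_t|\le\sqrt\tau)+n_t/\sqrt\tau$, we get $\overline{u^2}\le C\sqrt\tau$. The third line then gives $\bar\ell\le C\tau^{1/4}$.
\end{proof}

\noindent{\bf A fixed teacher.} A student row may depend on $B$ in an arbitrary way, so (\ref{SE}) does not describe its field. The following lemma does. Its graph reduction adapts one used in \cite{WZF}.

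\begin{lemma}\label{cum}
Let $x^1,\dots,x^n$ be polynomial vectors. There are finitely many constants $c_k$, $k=(k_1,\dots,k_n)$, such that along a typical sequence, uniformly in $|u^1|,\dots,|u^n|\le1$, the joint cumulant of $u^1\cdot x^1,\dots,u^n\cdot x^n$ at fixed $B$ equals
\[
\sum_kc_k\sum_j\prod_{a=1}^n(W^{k_a}u^a)_j+o(1).
\]
\end{lemma}

\begin{proof}
By linearity, assume each $u^a\cdot x^a$ is a sum over assignments of sites to the vertices of a rooted tree. Edges carry $W$, and the root carries a leg $u^a$. A vertex assigned to $j$ carries a function of $\theta_j$ and the factor $s_j^{\deg}$, where the degree counts the leg.

For given assignments, the cumulant of the random factors depends only on which vertices share a site. It vanishes unless the graph obtained by identifying those vertices is connected and has only even degrees. Both properties survive further identifications. By M\"obius inversion, the cumulant is a fixed linear combination of unrestricted sums over connected even graphs.

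Allow edges to carry polynomials in $W$, and legs to carry polynomials in $W$ applied to $u^a$. We use induction on the number of edges. A graph without edges has the stated form. Otherwise split each edge as $(\int q\,d\mu)I+(q(W)-\int q\,d\mu)$. An identity term contracts an edge or deletes a loop, which gives a smaller connected even graph. Summing out a vertex of degree two does so too.

There remains a graph with all degrees at least four, whose edges all obey the bound (\ref{deloc}). Assign a factor $N^{-1/4}$ to each end of an edge. Up to $N^{o(1)}$, a vertex without legs contributes at most $N\cdot N^{-1}$. A vertex with one leg contributes at most $N^{1/2}N^{-3/4}$. A vertex with more legs has at least one edge, and contributes at most $N^{-1/4}$ by Cauchy--Schwarz. Some vertex has a leg, so the total is $o(1)$.
\end{proof}

Call a bounded sequence of vectors $v$ \emph{diffuse} if $\|W^kv\|_\infty\to0$ for every $k\ge0$. Lemma~\ref{cum} has three consequences along typical sequences.

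\begin{itemize}
\item[(a)] In operator norm, $\E[xy^T]=f_{xy}(W)+o(1)$ for a polynomial $f_{xy}$. By (\ref{SE}), $\int qf_{xy}\,d\mu=\langle\sx,q(\sW)\sy\rangle$. Thus $f_x=f_{xx}$ is the density of the spectral measure of $\sx$ with respect to $\mu$.

\item[(b)] Take finitely many distinct sites, which may depend on $N$, and a diffuse $v$. The coordinates of polynomial vectors at these sites converge, in law and moments, to independent copies of the family $(s\sx)_x$, where $s$ is an independent sign. Along a subsequence, $v\cdot x$ converges jointly with them to an independent centered Gaussian.

Indeed, by (\ref{deloc}) the cumulants mixing different sites vanish in the limit. So do all cumulants involving $v\cdot x$ except its variance. The one-site cumulants have limits independent of the site, and (\ref{SE}) identifies them. Now apply the method of moments to the signs, marks and Gaussian generators.

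\item[(c)] For a local source, $N^{-1}\sum_i\E[h_i^21_{E_i}]$ tends to zero as $N\to\infty$ and $N^{-1}\sum_i\Prob(E_i)\to0$, uniformly over events $E_i$ and $J\in\cD$. Indeed, $|J(S-x)|\le3|S-x|$, and the fourth moments of $J_i\cdot x$ are uniformly bounded.
\end{itemize}

A concentration-compactness argument reduces an arbitrary vector to case (b).

\begin{lemma}\label{dec}
Along a typical sequence take vectors $|u|\le1$ and sites $i$. For every $\eta>0$ there is a subsequence on which
\[
u=\sum_{r=0}^Rg_r(W)e_{j_r}+v+u' .
\]
Here $j_0=i$, the sites are distinct, the $g_r$ are fixed polynomials with $\sum\|g_r\|_2^2\le1$, $v$ is diffuse with $|v|\le1$, and $|u'|\le\eta$.
\end{lemma}

\begin{proof}
Order the sites other than $j_0$ by decreasing $a(j)=\sum_k2^{-k}\min\{1,|u\cdot U_k(W)e_j|\}$. By (\ref{deloc}), the vectors $\phi_{rk}=U_k(W)e_{j_r}$ are asymptotically orthonormal. On a subsequence $u\cdot\phi_{rk}\to c_{rk}$ for all $r,k$, and $\sum c_{rk}^2\le1$.

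Put $v=u-\sum_{r,k\le n}c_{rk}\phi_{rk}$, with $n\to\infty$ slowly. For fixed $k$, $v\cdot\phi_{rk}\to0$ uniformly over $r\le n$. For $r>n$ it equals $u\cdot\phi_{rk}+o(1)$. This also tends to zero uniformly, because of the ordering and because $\lim_{r}\lim_Na(j_r)=0$. So $v$ is diffuse, and $|v|\le1+o(1)$. Finally move a tail of the sum, and an $o(1)$ multiple of $v$, into $u'$.
\end{proof}

\section{Robustness of the stability constraints}

For a given source define
\[
L_i(J)=\E(h_i)_-^2,\quad L(J)=\frac1N\sum_iL_i(J),\quad\Lambda(J)=\frac1N\sum_i\sqrt{L_i(J)},\quad H(J)=\frac1N\sum_i\E h_i .
\]
Both $L$ and $\Lambda$ are convex. Let $\cK_i^D$ be the span of $e_i,We_i,\dots,W^De_i$. The degree $D$ below depends on the source, but it affects only how large $N$ must be.

\medskip\noindent{\bf Students with a small loss.} We compare two runs with nearby initial states. Their disagreements force every student to have many small stabilities, and those sites are sensitive to any independent noise in the student's field. A related continuity argument shows that stable algorithms do not find gapped minima \cite{HS}.

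\begin{proposition}\label{rows}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, independent of the source, with the following property. For every local source and $0<\beta\le1/4$ there are an integer $D$ and a continuous $q:\mathbb R\to[0,1]$ with $\|q\|_2\le\delta$ such that, w.h.p., every $J\in\cD$ with $\Lambda(J)\le\beta/\sqrt{\log(1/\beta)}$ satisfies
\[
\sum_{i\notin X}\dist\big((1-q(W))J_i,\ \cK_i^D\big)^2\le C_\delta\beta N
\]
for some set $X$ of at most $\sqrt\beta N$ rows.
\end{proposition}

\begin{proof}
Let $x$ satisfy (\ref{local}). We choose $\eta$ last, and use only finitely many values of the parameter $d\in(0,1/2]$ below.

\emph{Two nearby runs.} Flip each initial spin independently with probability $t$, keeping the marks. This gives $\tilde S$ and $\tilde x$, which are local and polynomial once the flips are added to the marks. The quantity $N^{-1}\E_B\E\,x\cdot\tilde x$ is a polynomial in $t$ of bounded degree, so its limit is continuous. The limiting fraction of disagreements between $S$ and $\tilde S$ is therefore a uniform limit of continuous functions of $t$. It runs from $0$ to $1$. Choose $t$ so that it equals $d$, and put $y=x-\tilde x$.

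A standard Gaussian $G$ satisfies $\E[|G|1_E]\le d\sqrt{2\log(2/d)}$ when $\Prob(E)=d$. Also $\|\sy-(\sigma-\tilde\sigma)\|\le2\eta$. For small $\eta$ this gives $\|A^*\sy\|\le3d\sqrt{\log(2/d)}$. Put
\[
c_d=\|\sy-AA^*\sy\|,\qquad r_d=\sqrt{\max(f_y,0)}-c_d .
\]
Then $c_d\le3\sqrt d$, and $c_d\ge\sqrt d$ when $d$ is small. Square roots of spectral densities obey the triangle inequality pointwise. By (\ref{flat}),
\begin{equation}\label{rd}
\|r_d\|_2\le\|A^*\sy\|\le3d\sqrt{\log(2/d)} .
\end{equation}

\emph{Choice of $q$.} Since $f_{\tilde x}=f_x$, we have $f_y\le4f_x$ on $[-2,2]$. For small $d$, (\ref{rd}) gives
\[
\mu\{f_x\le d/16\}\le\mu\{|r_d|\ge\sqrt d/2\}\le36\,d\log(2/d).
\]
Choose $d=d_*(\delta)$ to make this at most $\delta^2/2$. Put $\omega=\delta d_*/32$ and $q=\omega/(\omega+\max(f_x,0))$. Then $\|q\|_2\le\delta$ and $(1-q)^2\le f_x/\omega$ on $[-2,2]$. By (a), for bounded vectors $u$,
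\begin{equation}\label{nondeg}
|(1-q(W))u|^2\le\omega^{-1}\E(u\cdot x)^2+o(1).
\end{equation}

\emph{One row.} Return to a general $d$. Let $\chi$ be odd, zero on $[0,1]$, one on $[2,\infty)$ and linear in between. Put $a_i=\chi(y_i)$. We claim that there is $D'$ such that, for large $N$, every site $i$ and every $|u|\le1$ admit a polynomial $g$ of degree at most $D'$, with $\|g\|_2\le1$, for which $\vartheta=\|(u-g(W)e_i)\cdot x\|$ satisfies
\begin{equation}\label{row}
\frac{\E|\chi(\sy)|}{\sqrt2}\,\vartheta\le2\sqrt{\Prob(|\sy|>1)}\ \|(a_i\,u\cdot x)_-\|+\E[a_i\,u\cdot x]+\eta .
\end{equation}

If not, take counterexamples with $D'\to\infty$ and apply Lemma~\ref{dec}. Make $u'$ so small that deleting it changes (\ref{row}) by less than $\eta/2$, delete it, and take $g=g_0$. By (b), $(a_i,u\cdot x)$ converges to $(a,Z+\zeta)$. Here $a=s\chi(\sy)$ and $Z=s\,g(\sW)\sx$, while $\zeta$ is symmetric, independent of $(a,Z)$, and has variance $\lim\vartheta^2$.

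Put $T^2=\E[(aZ+a\zeta)_-^2\mid a,Z]$. Symmetry, the triangle inequality and Jensen's inequality give
\[
|a|\,\|\zeta\|/\sqrt2\le T+\max(aZ,0)=T+aZ+(aZ)_-\le2T+aZ .
\]
Also $T=0$ where $a=0$. Taking expectations and using Cauchy--Schwarz gives (\ref{row}) in the limit without the term $\eta$. This contradiction proves the claim.

\emph{All rows.} Apply (\ref{row}) to $u=J_i$. We write $\mathrm{err}_i$ for terms whose mean square over $i$ vanishes as $N\to\infty$ and then $\eta\to0$, uniformly over $J\in\cD$. As $\eta\to0$, both $\E|\chi(\sy)|$ and $\Prob(|\sy|>1)$ tend to $d$, and $\|\chi(\sy)-\sy/2\|\to0$.

The event $a_iS_i<0$ forces $|y_i-(S_i-\tilde S_i)|>1$. So (c) gives
\[
\|(a_iJ_i\cdot x)_-\|\le\sqrt{L_i}+\mathrm{err}_i .
\]
The two runs are exchangeable, so
\[
\E[a_iJ_i\cdot x]=\tfrac14\E[y_iJ_i\cdot y]+\mathrm{err}_i=\tfrac14(Jf_y(W))_{ii}+\mathrm{err}_i .
\]
Expand $f_y=(c_d+r_d)^2$ and use $J_{ii}=0$. With $z_i(d)=|r_d(W)J_i|$ we get
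\[
|(Jf_y(W))_{ii}|\le\|r_d\|_2\,(2c_d+z_i(d))+o(1),\qquad
\frac1N\sum_iz_i(d)^2\le9\|r_d\|_2^2+o(1).
\]
The functions $(1-q)g$ that occur can be uniformly approximated on $[-3,3]$ by polynomials of one degree $D$. Let $\Delta_i$ be the distance in the proposition. By (\ref{rd})--(\ref{row}),
\begin{equation}\label{scale}
\Delta_i^2\le\frac C\omega\Big[\frac{L_i}d+\log(2/d)\,\big(d+z_i(d)^2\big)\Big]+\mathrm{err}_i^2 .
\end{equation}

\emph{Choice of scale.} Put $l=\log(1/\beta)$ and $d_k=2^{-k}\sqrt\beta/l$, stopping at the first $d_k\le\beta/l$. Then $\log(2/d_k)\le Cl$. Let $X=\{i:L_i>\beta/l\}$. Markov's inequality gives $|X|\le\sqrt\beta N$. For $i\notin X$, use (\ref{scale}) with the smallest $d_k\ge\sqrt{L_i/l}$:
\[
\Delta_i^2\le\frac C\omega\Big[\sqrt{lL_i}+\beta+l\sum_kz_i(d_k)^2\Big]+\mathrm{err}_i^2 .
\]
The bracket has mean at most $\sqrt l\,\Lambda(J)+\beta+Cl^2d_0^2\le C\beta$. Taking $\eta$ small finishes the proof.
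\end{proof}

\noindent{\bf The undetermined directions are not sparse.} Let $|u|_\gamma$ be the largest Euclidean norm of a restriction of $u$ to at most $\gamma N$ coordinates. It matters that the constant in (ii) below is independent of $q$, since $q$ varies with the source.

\begin{proposition}\label{sparse}
Fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] Fix $R,D$. W.h.p., for every set $I$ of at most $R$ sites, every $u$ in the span of the vectors $U_k(W)e_j$, $1\le k\le D$, $j\in I$, satisfies $|u|_\gamma\le2\gamma^{1/4}|u|$.
\item[(ii)] Let $q:\mathbb R\to[0,1]$ be continuous with $\|q\|_2\le\gamma^{1/4}$. W.h.p.\ $|q(W)u|_\gamma\le C\gamma^{1/4}|u|$ for all $u$, with $C$ absolute.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $W'$ be the minor outside $I$, and $w_j$ the column $We_j$ restricted to the complement of $I$. By (\ref{deloc}), $U_k(W)e_j$ is $o(1)$ on $I$ for $k\ge1$. The three-term recurrence then gives
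\begin{equation}\label{minor}
U_k(W)e_j=U_{k-1}(W')w_j+o(1)
\end{equation}
in Euclidean norm. The $w_j$ are independent of $W'$ and of each other.

Fix a unit coefficient vector, and let $u$ be the corresponding combination of the vectors $U_{k-1}(W')w_j$. By (\ref{deloc}) for $W'$, each coordinate of $u$ is, given $W'$, a Rademacher sum of variance $(1+o(1))/N$. H\"older's inequality bounds the conditional mean of $|u|_\gamma$ by $(3\gamma)^{1/4}+o(1)$. This norm is a convex $O(N^{-1/2})$-Lipschitz function of the signs. By Talagrand's inequality \cite{BLuM}, it exceeds $\frac32\gamma^{1/4}$ with exponentially small probability. Take a union bound over $I$ and a fixed fine net of coefficient vectors. The $U_k(W)e_j$ are asymptotically orthonormal, so (i) follows.

(ii) By uniform approximation we may replace $q$ by a polynomial $\sum_{k\le D}q_k\lambda^k$ with $|q|\le2$ on $[-3,3]$ and $\|q\|_2\le2\gamma^{1/4}$.

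\emph{Gaussian matrices.} Let $G$ be a GOE matrix with the normalization of $W$. For a fixed unit vector $w$, rotation invariance and concentration on the sphere give $|q(G)w|\le3\gamma^{1/4}+t$ outside probability $2e^{-cNt^2}$, conditionally on typical eigenvalues. The unit vectors with at most $\gamma N$ nonzero entries have nets of total size $\exp(CN\gamma\log(e/\gamma))$. By duality, w.h.p.
\begin{equation}\label{goe}
|q(G)u|_\gamma\le C_1\gamma^{1/4}|u|\quad\text{for all }u,
\end{equation}
with $C_1$ absolute. By interlacing and a union bound, this holds at once for all principal minors of bounded codimension.

Let $\mathcal Y_n$ be the set of tuples $(y_0,\dots,y_D)$ with
\[
|y_k|\le3^k,\qquad\|y_k\|_\infty\le1/n,\qquad\Big|\sum q_ky_k\Big|_\gamma\ge(C_1+1)\gamma^{1/4}.
\]
Let $\mathcal Z_n$ be the set of tuples $(z_0,\dots,z_{D-1})$ with $|z_k|\le1$ and $\|z_k\|_\infty\le n^{-1/2}$. Define
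\[
\Phi(M)=\min_{y\in\mathcal Y_n}\max_{z\in\mathcal Z_n}\sum_{k<D}z_k\cdot(My_k-y_{k+1})\ \ge0,
\]
with $\Phi=\infty$ if $\mathcal Y_n$ is empty.

Suppose $\Phi(G)\le c_1$. For a minimizing $y$, let $r$ be $Gy_k-y_{k+1}$ with its $n$ largest entries in absolute value removed. Testing against the signs of those entries gives $\sqrt n\|r\|_\infty\le c_1$. If $|r|>c_1$, then $r/|r|$ is an admissible test vector, a contradiction. So $|r|\le c_1$.

Delete all these sites, at most $Dn$ in number. Each $y_k$ loses norm at most $\sqrt{D/n}$. For the resulting minor $G'$, the vector $\sum q_ky_k$ is within $C_q(c_1+n^{-1/2})$ of $q(G')$ applied to the restriction of $y_0$. This contradicts (\ref{goe}) if $c_1=c_1(q,\gamma)$ is small and $n$ is large. Hence $\Phi(G)>c_1$ w.h.p., for every large fixed $n$.

\emph{Comparison.} We use Lindeberg's method, in the spirit of \cite{Ch,OT}. Constants in this step may depend on $q,\gamma$, but not on $n,N$. Drop the diagonal of $G$, and replace $\mathcal Y_n,\mathcal Z_n$ by fine nets of size $e^{O(N)}$. Delete from the objective each term $z_{k,i}M_{ij}y_{k,j}$ in which both vector entries exceed $Q/\sqrt N$ in absolute value. These terms lie in submatrices of side $O(N/Q^2)$. By a net argument, all such submatrices of $W$ and $G$ have small norm w.h.p.\ when $Q$ is large.

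The objective is now $\Gamma(y,z)=\sum_{i<j}c_{ij}X_{ij}+c_0$, where $X=\sqrt NM$ and the coefficients, which depend on $(y,z)$, satisfy
\[
|c_{ij}|\le C/(N\sqrt n),\qquad\sum c_{ij}^2\le C/N .
\]
Put
\[
\Psi=-\frac1{bN}\log\sum_y\Big(\sum_ze^{bN\Gamma(y,z)}\Big)^{-1}.
\]
We can choose the nets' mesh, $Q$ and $b$, independently of $n$, so that $|\Psi-\Phi|\le c_1/4$ w.h.p.\ for both matrices.

Let $\varphi$ be a smooth decreasing function, equal to one below $c_1/4$ and zero above $3c_1/4$. Differentiation and H\"older's inequality give $|\partial_{ij}^3\varphi(\Psi)|\le CN^2\langle|c_{ij}|^3\rangle$, where $\langle\cdot\rangle$ is the nested Gibbs average over $(y,z)$. A bounded change of $X_{ij}$ changes these Gibbs weights by a bounded factor.

Interpolate by $X=\sqrt tB+\sqrt{(1-t)N}\,G$. Use Gaussian integration by parts for $G$ and Taylor's formula for $B$. The second derivatives cancel, and the $t$-derivative of the mean of $\varphi(\Psi)$ is bounded by the mean of
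\[
CN^2\Big\langle\sum_{i<j}|c_{ij}|^3\Big\rangle\le C/\sqrt n .
\]
Therefore $\limsup_N\Prob(\Phi(W)=0)\le C/\sqrt n$.

\emph{Conclusion.} Suppose (ii) fails with probability bounded below along a subsequence. For large fixed $n$ there is then a typical sequence, satisfying (i) and $\Phi(W)>0$, on which (ii) fails at unit vectors $u$. Decompose $u$ by Lemma~\ref{dec}.

The tuple $(W^kv)_k$ is not in $\mathcal Y_n$, so $|q(W)v|_\gamma<(C_1+1)\gamma^{1/4}$ for large $N$. The vector $\sum_r(qg_r)(W)e_{j_r}$ is the sum of two terms. One is $\sum_r(\int qg_r\,d\mu)e_{j_r}$, of norm at most $\|q\|_2$. The other is covered by (i) and has norm at most $2+o(1)$. Thus $|q(W)u|_\gamma\le(C_1+7)\gamma^{1/4}+2\eta+o(1)$. For a suitable absolute $C$ and small $\eta$, this is a contradiction.
\end{proof}

\noindent{\bf Students of small norm.} The examples may be concentrated in a few directions. A student of tiny norm $\|J\|_2$ can then have fields of order one, and we must exclude it.

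\begin{proposition}\label{small}
There is an absolute $\nu>0$ such that, for every local source with $\ell\le\nu$, w.h.p.\ no symmetric $J$ satisfies
\[
\|J\|\le6,\qquad\|J\|_2\le\nu,\qquad L(J)\le\nu,\qquad H(J)\ge1/40 .
\]
\end{proposition}

\begin{proof}
Suppose such matrices exist along a typical sequence. On a subsequence, $N^{-1}\mathrm{tr}\,Jq(W)\to\int gq\,d\mu$ for all polynomials $q$, where $|g|\le6$ and $\|g\|_2\le\nu$. Put $z=g(\sW)\sigma$. By (a), $N^{-1}\E\,y\cdot JS\to\langle\sy,z\rangle$ for every polynomial vector $y$. Letting $\sy\to\sigma$ gives $\|z\|\ge1/40$. Moreover
\[
y\cdot JS\ge-\sum_i|y_i|(h_i)_--\sum_i(S_iy_i)_-|h_i| .
\]
Letting $\sy\to\sigma(\sigma z)_-$ gives $\|(\sigma z)_-\|\le\sqrt\nu$.

Write $\approx$ for equality up to an error that vanishes with $\nu$, uniformly in the source. By (\ref{flat}), for $\xi\perp\cG$,
\begin{equation}\label{orth}
|\langle U_k(\sW)\xi,z\rangle|\le\|gU_k\|_2\|\xi\|\le(k+1)\nu\|\xi\| .
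\end{equation}
So $z$ and $\sW z$ are both close to $\cG$. The variable $z$ is then nearly a nondegenerate Gaussian, and $\sigma$ is nearly its sign. Hence
\[
AA^*\sigma\approx cz,\qquad c=\sqrt{2/\pi}/\|z\| .
\]
It follows that $A^*\sigma\approx cA^*z=c(\sW z-Az)$ is close to $\cG$, and so is $w=\sW\sigma$. We have $\|w\|\ge1-\sqrt{2/\pi}$ and $\|(\sigma w)_-\|\le\sqrt\nu$. The same reasoning applied to $w$ therefore gives $w/\|w\|\approx z/\|z\|$.

Take $\xi=\sigma-AA^*\sigma$. By (\ref{orth}) with $k=1,2$,
\[
0\approx\langle A\xi,w\rangle=\|\xi\|^2+\langle A\xi,A^*\sigma\rangle\approx\|\xi\|^2+c\langle A^2\xi,z\rangle\approx\|\xi\|^2 .
\]
This contradicts $\|\xi\|^2\ge1-2/\pi$.
\end{proof}

\section{Performance of the algorithm}

We now prove Theorem~\ref{main}. W.h.p.\ $W\in\cD$. Define the \emph{error} of $\hat B$ as $N^{-2}$ times its number of wrong off-diagonal entries. The signs of $\bar J$ have error at most $\|\bar J-W\|_2^2$.

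\medskip\noindent{\bf Initial stage.} We show that for every $\varepsilon_0>0$ there is $\kappa>0$, independent of the source, such that this stage has error at most $\varepsilon_0$ w.h.p.\ whenever $\ell\le\kappa^2$.

Test $\sW\sigma=A\sigma+A^*\sigma$ against $A\sigma$ clipped to $[-2,2]$. This gives
\[
2\E|\sW\sigma|\ge\Prob(|A\sigma|\le2)-\sqrt{2/\pi}>0.15 .
\]
So $H(W)\ge\E|\sW\sigma|-2\sqrt\ell-o(1)\ge1/15$ for small $\kappa$.

Rule (\ref{first}) is projected gradient descent, with step $\kappa^2$, on the convex function $N^{-1}\sum_i[\frac12(h_i)_-^2-\kappa h_i]$. This function is bounded on $\cD$, and its gradient has Frobenius norm at most $4$. The initial squared Frobenius distance to $W$ is at most $N$. Telescoping this distance, as in \cite{Zi}, bounds the mean regret against $W$ by $\kappa^2/2+8\kappa^2$. Azuma's inequality and convexity give, w.h.p.,
\[
\tfrac12L(\bar J)-\kappa H(\bar J)\le-\kappa H(W)+10\kappa^2 .
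\]
Since $H(\bar J)\le3$, for small $\kappa$ we get $L(\bar J)\le6\kappa$ and $H(\bar J)\ge1/20$.

Apply Proposition~\ref{rows} with $\beta=\kappa^{1/3}$, using $\Lambda\le\sqrt L$. Since $\|q(W)\bar J\|_2\le3\delta+o(1)$,
\[
\frac1N\sum_i\dist(\bar J_i,\cK_i^D)^2\le18\delta^2+2C_\delta\beta+\sqrt\beta+o(1).
\]
This is as small as we please if we choose $\delta$ and then $\kappa$.

Write the nearest point of $\cK_i^D$ as $\sum_kg_kU_k(W)e_i$, and let $\varsigma^2=\sum_{k\ge2}g_k^2$. The coefficients are bounded. The variables $U_k(\sW)1=A^k1$, $k\ge1$, are independent standard Gaussians. By (\ref{minor}) and (\ref{SE}), for all but $o(N)$ rows the numbers $\sqrt NB_{ij}\sum_kg_kU_k(W)_{ij}$, $j\ne i$, therefore have asymptotically the law of $g_1+\varsigma G$, with $G$ standard Gaussian. This holds uniformly in the coefficients. Since $\bar J\in\cD$,
\[
g_0^2+\E\max\{|g_1+\varsigma G|-1,0\}^2\le\dist(\bar J_i,\cK_i^D)^2+o(1).
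\]
A small right side forces $g_0$, $\varsigma$ and $\max\{|g_1|-1,0\}$ to be small.

Thus there are $a_i\in[-1,1]$ such that $N^{-2}\sum_{i\ne j}(\sqrt N\bar J_{ij}B_{ij}-a_i)^2$ is small. Symmetry of $\bar J$ makes $N^{-2}\sum_{i,j}(a_i-a_j)^2$ small too. For the mean $a$ of the $a_i$ we obtain $\|\bar J-aW\|_2\le\omega(\kappa)$, where $\omega(\kappa)\to0$ as $\kappa\to0$, uniformly in the source.

Let $a_0>0$ be a small absolute constant. If $a\le a_0$, then $J'=\bar J-aW$ satisfies
\[
\|J'\|\le6,\qquad\sqrt{L(J')}\le\sqrt{6\kappa}+\kappa+3a_0+o(1),\qquad H(J')\ge1/20-3a_0 .
\]
For small $\kappa$ this contradicts Proposition~\ref{small}. So $a>a_0$, and the error is at most $\omega(\kappa)^2/a_0^2\le\varepsilon_0$.

\medskip\noindent{\bf Refinement stages.} In this part write $\varepsilon$ for $\varepsilon_k$, and suppose that $\hat B$ has error at most $\varepsilon$. We show that the output has error at most $\varepsilon/2$ w.h.p.

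The teacher belongs to (\ref{set}). So projections do not increase $K(B\|m)$, by the Pythagorean inequality for relative entropy \cite{Cs}. For $\varepsilon\le1/4$ the initial value of $K(B\|m)$ is at most $2\varepsilon\log(1/\varepsilon)$. Every student in (\ref{set}) satisfies
\begin{equation}\label{near}
\frac1N\sum_iv_i\le4\varepsilon,\qquad\|J-W\|_2^2\le8\varepsilon .
\end{equation}

For large $N$ we have $|r_{ij}|\le1/2$. In that range $\log(\cosh r+m\sinh r)\le mr+(1-m^2)r^2$, which follows from $e^t\le1+t+t^2$ for $|t|\le1$. Put $t_i=\min\{(h_i)_-,N^{1/4}\}$. One update (\ref{second}) changes $N^2K(B\|m)$ by at most
\begin{align*}
\sum_{i\ne j}\big[(m_{ij}-B_{ij})r_{ij}+(1-m_{ij}^2)r_{ij}^2\big]
&\le\sum_i\big[2F_i(h_i-b_i)+4v_iF_i^2\big]\\
&\le\sum_i\Big[\frac{(b_i)_-^2}{8\varepsilon}-\frac{t_i^2}{16(\varepsilon+v_i)}\Big].
\end{align*}
The last step uses $2t_i(h_i-b_i)\le(b_i)_-^2-t_i^2$.

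Sum over the stage. Both $N^{-1}\sum b_i^2$ and $N^{-1}\sum h_i^2$ are at most $9$, so Azuma's inequality lets us pass to conditional expectations. By (c), the truncation at $N^{1/4}$ is negligible. Hence the time average of $N^{-1}\sum_iL_i(J)/(\varepsilon+v_i)$ is w.h.p.\ at most
\[
\frac{32\,\varepsilon}{C_0\log(1/\varepsilon)}+\frac{2\ell}\varepsilon+o(1).
\]
Cauchy--Schwarz, (\ref{near}) and convexity give
\begin{equation}\label{Lam}
\Lambda(\bar J)^2\le\frac{160\,\varepsilon^2}{C_0\log(1/\varepsilon)}+10\ell+o(1).
\end{equation}

Let $\gamma$ and $c_2$ be small constants, and put $\delta=\gamma^{1/4}$ and $\beta=c_2\varepsilon$. If $C_0$ is large and the constant $c$ of Theorem~\ref{main} is small, in terms of $c_2$, then (\ref{Lam}) allows us to apply Proposition~\ref{rows}. Enlarge $D$ so that $(1-q(\lambda))\lambda$ is within $\sqrt\beta$ of a polynomial of degree $D$ on $[-3,3]$. For $\Delta=\bar J-W$ we can then write
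\[
\Delta_i=q(W)\Delta_i+k_i+w_i,\qquad\sum_{i\notin X}|w_i|^2\le C'_\gamma\beta N,
\]
where $k_i$ is the orthogonal projection of $(1-q(W))\Delta_i$ onto $\cK_i^D$. In particular $|k_i|\le|\Delta_i|$.

Let $E_i$ be the set of $j\ne i$ at which row $i$ of the output is wrong. Add to $X$ the rows with $|E_i|>\gamma N$. By (\ref{near}), the enlarged set satisfies $|X|\le(\sqrt\beta+8\varepsilon/\gamma)N$.

On $E_i$ we have $|\Delta_{ij}|\ge N^{-1/2}$, and the $U_0(W)e_i$ term of $k_i$ vanishes there. For $i\notin X$, the two parts of Proposition~\ref{sparse} give
\[
\sqrt{|E_i|/N}\le C\gamma^{1/4}|\Delta_i|+|w_i| .
\]
By symmetry, each wrong entry outside $X\times X$ either lies in a row outside $X$ or has its transpose there. The new error is therefore at most
\[
\frac2{N^2}\sum_{i\notin X}|E_i|+\frac{|X|^2}{N^2}\le C\sqrt\gamma\,\varepsilon+(4C'_\gamma+2)c_2\varepsilon+\frac{128\,\varepsilon^2}{\gamma^2}.
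\]
Choose $\gamma$, then $c_2$, then $\varepsilon_0$, so that each term is at most $\varepsilon/6$ for $\varepsilon\le\varepsilon_0$. Then fix $C_0$, $\kappa$ and $c$. None of these choices depends on the source.

\medskip
Return to the target accuracy $\varepsilon$ of Theorem~\ref{main}. There are $O(\log(1/\varepsilon))$ stages, each with $O(N\log^2(1/\varepsilon))$ examples, and all succeed w.h.p. The final error is at most $\varepsilon/3$, so $1-\rho\le\varepsilon$. \qed

\section{Conclusion}

A linear number of nearly metastable states produced by a local dynamics determines the $\pm1$ couplings of a spin glass, and the cost of greater accuracy is polylogarithmic. The correlations between spins need not be known. Consequence (a) of Lemma~\ref{cum} also suggests why the Hebb rule stalled in \cite{KKC}: it estimates a function of $W$, and that function need not be linear.

Several questions remain open. The main one is to exchange the limits of large size and long time, and so to treat exact fixed points of sequential dynamics. We do not know whether the power $1/3$ in the learning curve can be raised to $1$. Finally, the proof uses binary couplings to separate $W$ from other functions of $W$. For Gaussian couplings this step would need a different idea.

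\end{document}
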